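# Window-Length Limits for Slot Schedulers: A Sharp Two-Slot Threshold and a Three-Slot Escape

Claude

*Autonomous unpublished manuscript*

## Abstract

The fine-tuning scheduler WCA-UCB of Li et al. [2026] ranks each adapter slot by that slot's last $W$ rewards. We ask how small $W$ can be for *any* scheduler that fills these windows in a cold start and afterwards sees only the windows, the round number, and independent randomness. For two slots with i.i.d. rewards, we determine the optimal regret over $T$ rounds, for every pair of reward laws, up to a factor $O(W^4\log T)$. It is the reward gap divided by the power of the best level-$1/T$ test on one window.

For Gaussian rewards with fixed gap $\Delta$ and variance $\sigma^2$, a window of length $w\cdot 2\sigma^2\ln T/\Delta^2$ has optimal regret $T^{(1-\sqrt w)_+^2+o(1)}$. The selection rule of WCA-UCB attains this exponent. Its window therefore cannot be shortened by redesigning the two-slot rule, and its published logarithmic guarantee fails for every fixed $W$.

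With any fixed number of slots, a logarithmic window remains necessary if the round number is hidden. With at least three slots, the round number, and known bounds on the means and the gap, a window of constant length gives polylogarithmic regret.

## 1 Introduction

An edge server that personalizes a language model keeps $K$ adapters in GPU slots and updates one per round. Li et al. [2026] model the slots as bandit arms and propose WCA-UCB. They state a logarithmic regret bound for boundedly many segments and windows of length $W=O(\log T)$.

Their scheduler keeps unusually little state. A slot's window advances only when that slot is trained, and the sample count in the exploration bonus is capped at $W$. Once the windows are full, and until a reset occurs, it does not know how often each slot has been trained or which was trained last.

Can a better rule use the same information with a shorter window? Standard change-of-measure bounds do not settle this. A scheduler decides *when to stop* training a slot, so it can freeze a chosen window and use it as long-term memory.

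The value of this memory depends on the number of slots. To keep training slot 1, a two-slot scheduler needs a window of slot 2 that selects slot 1 almost regardless of slot 1's window. This is a row of its decision table. To keep training slot 2 it needs a column, and a row and a column must meet. With three slots, the corresponding lines can be disjoint.

Our contributions are: (1) upper and lower bounds for two slots and arbitrary i.i.d. reward laws, matching up to $O(W^4\log T)$; (2) the exact Gaussian regret exponent, for two slots and for index rules on any fixed number of slots; (3) a logarithmic window lower bound for all schedulers without a clock; and (4) a constant-window scheduler for three or more slots with a clock. Table 1 summarizes the Gaussian case.

Table 1: Smallest window permitting polylogarithmic regret. Rewards are Gaussian with means in $[0,1]$ and gap at least $\Delta$. The parameters $K,\sigma,\Delta$ are fixed and known, and $W^*=2\sigma^2\ln T/\Delta^2$.

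| Scheduler class | $K=2$ | $K\ge3$ |
|---|---|---|
| Index rules | $(1+o(1))W^*$ | $(1+o(1))W^*$ |
| All rules without a clock | $(1+o(1))W^*$ | between $(\frac16-o(1))W^*$ and $\lceil W^*\rceil$ |
| All rules with a clock | $(1+o(1))W^*$ | at most $1+\lceil\log_2(K+4)\rceil$ |

## 2 Related Work

**Per-arm windows.** The closest positive result is due to Baudry et al. [2021]. Their algorithm attains the Lai–Robbins [1985] bound while storing $\omega(\log T)$ recent rewards per arm, together with pull counts. They suggest that order $\log T/\Delta^2$ rewards should suffice for known gaps. Our Gaussian upper bound uses the comparison with the leader's worst block of consecutive rewards that underlies Chan [2020]. We know of no earlier lower bound covering all rules on per-arm windows.

**Finite memory and bounded recall.** Robbins [1956], Smith and Pyke [1965], and Samuels [1968] study rules that recall the last few *rounds*, including the arms chosen. Cover and Hellman [1970] treat time-invariant automata, and Cover [1968, 1969] shows how much a clock can help a finite memory. Schneider and Vodrahalli [2024] study bounded recall with full information. In our model, past actions are hidden and memory cannot be written directly, but an idle slot's window lasts indefinitely.

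The finite-state test in our three-slot scheduler combines Cover's run tests with AND–OR amplification, as used for the coin problem [Brody and Verbin, 2010]. The new part of that construction is storing the test's state in reward windows.

## 3 Preliminaries & Problem Formulation

### 3.1 Window Schedulers

**Rewards.** We consider one stable segment of the model of Li et al., with constant means and saturation beyond the horizon. Lower bounds for this case apply to their full model.

Each slot has an independent tape of i.i.d. rewards, indexed by $1-W,2-W,\dots$. A cold start pulls every slot $W$ times and reveals the entries up to index $0$. Rounds $t=0,\dots,T-1$ follow, where $T\ge2$. Let $n_i(t)$ count the pulls of slot $i$ in rounds $0,\dots,t-1$. At count $n$, the slot's *window* is the ordered list of entries $n-W+1,\dots,n$. With gaps $\Delta_i$, the regret is
$$R(T)=\sum_i\Delta_i\,\mathbb E[W+n_i(T)].$$

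**Schedulers.** A *window scheduler* chooses a slot as a measurable function of the $K$ windows, the round $t$ (the *clock*), and a random seed independent of the tapes. It may be designed for the given $T$, $W$, and instance class.

It is *clockless* if it draws each action, with fresh randomness, from one fixed kernel applied to the windows. An *index rule* maximizes a fixed function $\varphi_i$ of slot $i$'s window and breaks ties in a fixed order.

### 3.2 The Testing Cost of a Window

Let $p,q$ be reward laws, where the mean of $p$ exceeds that of $q$ by $\Delta>0$. In *environment $i$*, slot $i$ has law $p$ and all others have law $q$. Write $\mathbb E_i$ for expectation in that environment, and $N$ for the number of rounds in which a slot with law $q$ is pulled.

Let $P=p^{\otimes W}$ and $Q=q^{\otimes W}$, and define
$$H=\inf_{A:\,Q(A)>0}\frac{1+T\,P(A)}{Q(A)}\in[1,T+1].$$
Integrating over level sets gives
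$$Qf\le\frac{1+T\,Pf}{H}\qquad\text{for every measurable }f\text{ with values in }[0,1].\tag{1}$$

Let $\beta$ be the greatest power of a randomized level-$1/T$ test of $P$ against $Q$. Then $1/\beta\le H\le2/\beta$. The upper bound follows from (1), and the lower bound from the tests $\mathbf 1_A/(1+TP(A))$.

## 4 Methodology

Three schedulers supply our upper bounds.

**Test-based scheduling ($K=2$).** Fix $A$ with $(1+TP(A))/Q(A)\le2H$. If exactly one window lies in $A$, pull the other slot. Otherwise toss a fair coin.

**Windowed greedy.** Pull the slot with the largest window mean. WCA-UCB reduces to this rule between resets once all windows are full, because its bonuses are then equal.

**Relay scheduling ($K\ge3$, binary rewards).** Read the oldest $W-1$ bits of a window as a *code* and the newest bit as a *sample*. Suppose slot $a$ holds the state of a finite-state learner and its next input.

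1. Pull slot $b$ until its code spells the learner's next state. The newest bit of $b$ is then a fresh sample.
2. Pull a third slot until the clock ends the phase. This protects both $a$ and $b$.
3. In the next phase, let $b$ play the role of $a$.

Appendix A.6 gives the learner and the final commitment rule.

## 5 Theoretical Analysis

Write $L=1+\ln T$.

**Theorem 1** (Two slots, arbitrary laws)**.** *Let $K=2$. For all $p,q,W,T$ as above,*
$$\frac{\Delta H}{4\cdot10^6\,W^3L}\;\le\;\inf_{\text{window schedulers}}\ \max_{\text{environments }1,2}R(T)\;\le\;3\Delta WH.$$
*The clockless test-based scheduler satisfies the upper bound. For index rules, the lower bound holds for every $K\ge2$.*

The lower bound allows the scheduler to know $p$ and $q$. Only their assignment to slots is hidden.

**Theorem 2** (Gaussian exponent)**.** *Let $p=\mathcal N(\mu,\sigma^2)$ and $q=\mathcal N(\mu-\Delta,\sigma^2)$. Put $d=\Delta\sqrt W/\sigma$ and $v=(\sqrt{2\ln T}-d)_+$.*

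*(i) $H\ge e^{v^2/2}$.*

*(ii) For any $K$, if some slot has law $p$ and slot $i$ has law $q$, windowed greedy satisfies*
$$W+\mathbb E\,n_i(T)\le3W(1+v)(1+1/d)^2e^{v^2/2}.$$

*Consequently, fix $\sigma,\Delta$ and let $W/W^*\to w\in[0,\infty)$. The optimal regret of two-slot window schedulers, and of index rules for any fixed $K$, is*
$$T^{(1-\sqrt w)_+^2+o(1)}.$$
*Windowed greedy attains this exponent, and has regret $O(\log T)$ at $W=\lceil W^*\rceil$.*

For example, a quarter of the critical window forces regret $T^{1/4-o(1)}$. The threshold $W^*$ is also the Lai–Robbins number of pulls of a worse arm. A two-slot scheduler must therefore hold asymptotically that many rewards at once.

**Theorem 3** (No clock, any number of slots)**.** *Fix $K\ge2$ and laws $q\ll p$ with $\chi=\int(dq/dp)^2\,dp<\infty$. If a sequence of clockless schedulers has regret $T^{o(1)}$ in environments 1 and 2, then*
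$$W\ge(1-o(1))\frac{\ln T}{3\ln\chi}.$$

For Gaussians, $\ln\chi=\Delta^2/\sigma^2$, which gives the entry $W^*/6$ in Table 1.

**Theorem 4** (Three slots and a clock)**.** *Fix $K\ge3$ and $\varepsilon,\Delta>0$, and let $W=1+\lceil\log_2(K+4)\rceil$. For every $T$ there is a deterministic window scheduler with*
$$R(T)\le C(K,\varepsilon,\Delta)\,L^{c(\Delta)}$$
*on every Bernoulli instance whose means lie in $[\varepsilon,1-\varepsilon]$ and whose best mean exceeds all others by at least $\Delta$.*

The map $r\mapsto\mathbf 1\{r>0\}$ sends the Gaussian class of Table 1 into such a Bernoulli class and preserves the best slot. By contrast, two Bernoulli slots with fixed means in $(0,1)$ and fixed $W$ have bounded $dQ/dP$. Then $H=\Omega(T)$, and Theorem 1 forces regret $\Omega(T/\log T)$.

**Proof outline.** Complete proofs are in Appendix A. For Theorem 1, call a window a *lock* if it keeps its slot idle while the other slot draws from $p$. Low regret requires the worse slot to find long-lasting locks in few pulls. By (1), the better slot then produces such locks too. We show that the slot with the longer-lasting locks is repeatedly locked by mistake when it is the better one.

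## 6 Consequences for WCA-UCB

Theorem 1 of Li et al. imposes no lower bound on $W$. For fixed $W$, boundedly many segments, and logarithmic detector windows, it asserts regret $O(\log T)$.

**Corollary 1.** *For every fixed $W$, including their default $W=16$, there are two-slot instances satisfying that theorem's hypotheses on which their Algorithm 1, with cold-start length $n_0=W$, has regret $T^{1-o(1)}$.*

*Proof.* Use one segment per slot, net rewards $\mathcal N(1,1)$ and $\mathcal N(1/2,1)$, saturation beyond the horizon, and a constant proxy. Set $\tau_{\rm sat}=1/4$ and both detector windows to $\omega=\lceil8\ln T\rceil$.

The degradation test never fires. The saturation test requires a mean of $\omega$ net rewards to be at most $-1/4$. The probability that this ever happens is at most $2(T+W)e^{-9\omega/32}=o(1/T)$. Off this event the algorithm is windowed greedy, and Theorem 2 applies with $w=0$. □

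The step that fails is their Lemma 5, which treats a bound on the capped count $n_i\le W$ as a bound on total pulls. On these instances, $W=\lceil W^*\rceil$ restores logarithmic regret.

## 7 Limitations

The upper bounds concern one stable segment and do not address saturation or tenant replacement. The lower bounds assume that the windows start full and that no other state is kept. Partly filled windows, pull counts, and saturation flags can all carry extra information. Remark 1 shows that even the previous action changes the answer.

The factor $W^4\log T$ in Theorem 1 is not optimized. The threshold constant for clockless rules with $K\ge3$ remains open. The exponent $c(\Delta)$ in Theorem 4 is large for small gaps, so relay scheduling is not a practical proposal.

## 8 Conclusion

For two slots, the regret achievable from per-slot windows is governed by a single hypothesis test. Under Gaussian noise, the selection rule of WCA-UCB has the best possible exponent at every logarithmic window length, and polylogarithmic regret requires $W\ge(1-o(1))W^*$. Among window schedulers, a sublogarithmic window is possible only with both a third slot and a clock.

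# A Technical Proofs

Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the unread tape entries are independent and keep their original laws.

### A.1 Preliminaries: Ages and Locks

Let $K=2$ and $\bar N=W+\mathbb E_1N+\mathbb E_2N$. We will prove
$$\bar N\ge \frac{H}{2\cdot10^6\,W^3L}.\tag{2}$$
Conditioning on the seed reduces this to deterministic rules $\pi_t(x,y)\in\{1,2\}$, where $x$ and $y$ are the windows of slots 1 and 2. Write $X_n$ and $Y_j$ for these windows at counts $n$ and $j$.

Suppose that $\rho:=\bar N/H<1/(2\cdot10^6W^3L)$. Since $H\le2T$, we have $\bar N\le2\rho T$. Set
$$\Gamma=700W^2,\qquad\kappa=\frac{H}{16\Gamma T}\le\frac1{8\Gamma},\qquad a_0=\frac W\kappa,\qquad h(a)=\lceil\kappa a\rceil.$$
For $a_0\le a\le T$ we have $W\le h(a)\le2\kappa a\le T/4$. In particular, $t+W+h(a)<T$ whenever $t<T/2$.

**Locks.** Put $s_u(y)=P\{x:\pi_u(x,y)=2\}$. For $t<T/2$ and an integer $a\in[a_0,T]$, call $y$ a *$(t,a)$-lock* of slot 2 if
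$$\sum_{k=0}^{h-1}s_{t+W+k}(y)\le\frac{\Gamma h}{a}\qquad\text{for both }h=W\text{ and }h=h(a).\tag{3}$$
Let $B^2_{t,a}$ be the set of these locks, and define $B^1_{t,a}$ by exchanging the slots. Let $\ell_i(t)$ be the largest integer $a\in[a_0,T]$ with $P(B^i_{t,a})>1/a$, or $0$ if there is none. All these objects are deterministic.

**Ages.** In either environment, let $Z_m$ be the worse slot's window at count $m\ge0$. Its *birth time* $b_m$ is the first $t\in\{0,\dots,T\}$ at which that slot's count is at least $m-W+1$, or $\infty$ if there is none.

The variables $b_m$ and $Z_m$ are independent. Indeed, $b_m=0$ for $m<W$. For $m\ge W$, it is determined by the other tape and by this tape's entries up to index $m-W$.

The *age* of $Z_m$ in round $t\ge b_m$ is $t-b_m+1$. Let $\alpha_t$ be the age of the worse slot's current window.

**Lemma 1.** *Let $\gamma\ge1$, and let $f_{t,a}$ be deterministic $[0,1]$-valued functions with $Pf_{t,a}\le\gamma/a$. In either environment,*
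$$\mathbb E\sum_{m\ge0}\ \sum_{b_m\le t<T}f_{t,\,t-b_m+1}(Z_m)\le2\gamma L\rho T.$$

*Proof.* Given a finite value of $b_m$, the window $Z_m$ has law $Q$. By (1), the inner sum has conditional mean at most
$$\sum_{a=1}^T\frac{1+\gamma T/a}{H}\le\frac{2\gamma LT}{H}.$$
Exactly $N+W$ birth times are finite, and $\mathbb E[N+W]\le\bar N$. □

### A.2 Low Regret Requires Common Locks

In the environment where slot $i$ is worse, call a round $t<T/2$ *regular* if slot $i$ is not pulled in it and $a_0\le\alpha_t\le\ell_i(t)$. This event is $\mathcal F_t$-measurable.

**Lemma 2.** *In either environment, the expected number of irregular rounds $t<T/2$ is at most $T/50$.*

*Proof.* By symmetry take $i=2$. Each irregular round is of one of four types.

*(a) Slot 2 is pulled.* The expected number is at most $\bar N\le2\rho T$.

*(b) $\alpha_t<a_0$.* Each of the at most $N+1$ current windows contributes at most $a_0$ such rounds. The expected number is at most $\bar Na_0=16\Gamma W\rho T$.

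*(c) $\alpha_t\ge a_0$, $\alpha_t>\ell_2(t)$, and the current window is a $(t,\alpha_t)$-lock.* Let $f_{t,a}$ be the indicator of $B^2_{t,a}$ when $t<T/2$, $a\ge a_0$, and $a>\ell_2(t)$, and zero otherwise. Lemma 1 with $\gamma=1$ bounds the expected number by $2L\rho T$.

*(d) $\alpha_t\ge a_0$, and the current window $y$ violates (3) at $a=\alpha_t$.* Let $h$ be a violating length and $n=n_1(t)$. If slot 2 stays idle in rounds $t,\dots,t+W+h-1$, then
$$\pi_{t+W+k}(X_{n+W+k},y)=1\qquad(0\le k<h).$$
These windows consist of unread entries. Those with $k$ in one residue class modulo $W$ are independent, and some class carries at least a $1/W$ share of the sum in (3).

Since $W\le h$, slot 2 is therefore pulled during $[t,t+2h)$ with conditional probability at least $1-e^{-z}$, where $z=\Gamma h/(W\alpha_t)$. We have $(1-e^{-z})^{-1}\le1+1/z$. Hence, for each of the two choices of $h$, the expected number of violations is at most
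$$\mathbb E\sum_{t<T/2}\Big(1+\frac{W\alpha_t}{\Gamma h}\Big)\mathbf 1\{\alpha_t\ge a_0,\ \text{slot 2 is pulled during }[t,t+2h)\}.\tag{4}$$

Group the rounds in (4) by $j=n_2(t)$. Only $j<N$ contributes. Let $D_j$ be the largest age that $Y_j$ reaches while current. It equals the number of rounds in which slot 2's count lies in $[j-W+1,j]$, so $\sum_jD_j\le WT$.

- For $h=W$, each $j$ contributes at most $2W$ rounds, each of weight at most $1+D_j/\Gamma$. The total is at most $2WN+2W^2T/\Gamma$.
- For $h=h(\alpha_t)$, each $j$ contributes at most $4\kappa D_j$ rounds, each of weight at most $1+W/(\Gamma\kappa)$. The total is at most $4\kappa WT+4W^2T/\Gamma\le5W^2T/\Gamma$.

Type (d) thus contributes at most $4W\rho T+T/100$ in expectation. The four types sum to at most
$$T/100+\rho T\,(2+11200W^3+2L+4W)\le T/50.\qquad\square$$

### A.3 Completion of the Proof of Theorem 1

**Choosing the environment.** After exchanging the slots if necessary, $\ell_2(t)\ge\ell_1(t)$ on a set $\mathcal T$ of at least $T/4$ rounds $t<T/2$. Work in environment 2, where slot 1 is worse. Let $G_t$ be the event that round $t$ is regular. Lemma 2 gives
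$$\sum_{t\in\mathcal T}\Pr(G_t)\ge0.23\,T.\tag{5}$$

Delete from $\mathcal T$ the rounds with $\ell_2(t)=0$, for which $G_t$ is empty. For the rest, write $\ell_t=\ell_2(t)$, $h_t=h(\ell_t)$, and $B_t=B^2_{t,\ell_t}$. Then $h_tP(B_t)\ge\kappa$.

Fix $t\in\mathcal T$ and put $n=n_1(t)$, $j=n_2(t)$. Define the *mistaken lock* event
$$E_t=\{Y_{j+W}\in B_t\}\cap\{\pi_{t+W+k}(X_{n+k},Y_{j+W})=1\text{ for all }0\le k<h_t\}.$$
Given $\mathcal F_t$ and the whole tape of slot 1, the window $Y_{j+W}$ has law $P$. We bound the failures at $k<W$ and at $k\ge W$ separately.

**Windows that overlap the past ($k<W$).** Let
$$c_t(x)=\frac{P\{y\in B_t:\pi_{t+W+k}(x,y)=2\text{ for some }0\le k<W\}}{P(B_t)},\qquad V_t=\sum_{k=0}^{W-1}c_t(X_{n+k}).$$
By (3) with $h=W$ and Fubini's theorem, $Pc_t\le\Gamma W/\ell_t$.

For $k<W$ we have $b_n\le b_{n+k}\le t$. On $G_t$, the age of $X_{n+k}$ is therefore between $1$ and $\alpha_t\le\ell_1(t)\le\ell_t$. Apply Lemma 1 with $f_{t,a}=c_t\mathbf 1\{t\in\mathcal T,\ a\le\ell_t\}$ and $\gamma=\Gamma W$. This gives
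$$\sum_{t\in\mathcal T}\mathbb E[\mathbf 1_{G_t}V_t]\le2\Gamma WL\rho T\le0.001\,T.\tag{6}$$

**Unread windows ($k\ge W$).** Given $\mathcal F_t$ and $Y_{j+W}=y\in B_t$, each such $X_{n+k}$ has law $Q$. By (1) and (3), the probability that one of them violates $E_t$ is at most
$$\frac{h_t+T\Gamma h_t/\ell_t}{H}\le\frac{2\Gamma Th_t}{\ell_tH}\le\frac{4\Gamma T\kappa}{H}=\frac14.$$

A union bound now gives
$$\Pr(E_t\mid\mathcal F_t)\ge P(B_t)\big(\tfrac34-\mathbb E[V_t\mid\mathcal F_t]\big)_+.$$
Using $h_tP(B_t)\ge\kappa$ with (5) and (6), we obtain
$$\sum_{t\in\mathcal T}h_t\Pr(G_t\cap E_t)\ge\kappa T(0.1725-0.001)\ge\kappa T/6.\tag{7}$$

**Charging the mistaken locks.** On $G_t\cap E_t$, round $t$ pulls slot 2. If the counts later equal $(n+k,j+W)$ with $k<h_t$, the round number is $t+W+k$, and the rule pulls slot 1. So slot 2's count cannot exceed $j+W$ until slot 1 has received $h_t$ more pulls. These pulls occur before round $t+W+h_t<T$, while slot 2's count lies in $[j+1,j+W]$.

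Distinct regular rounds have distinct values of $j$. Each pull of slot 1 is therefore charged at most $W$ times. By (7),
$$W\bar N\ge\kappa T/6=H/(96\Gamma).$$
This gives $\rho\ge1/(67200W^3)$, a contradiction. Hence (2) holds, and one of the two environments has regret at least $\Delta\bar N/2$.

**Index rules with $K>2$.** Delete the rounds that pull slots other than 1 and 2. What remains is an initial part of the two-slot run with indices $\varphi_1,\varphi_2$ on the same tapes. The best slot receives no more pulls than in $T$ rounds of that run, so (2) still holds.

**Upper bound.** The test-based scheduler pulls the worse slot from a window in $A$ only when both windows lie in $A$. In such a round it is equally likely to pull the better slot. The better slot leaves each of its windows at most once, so each kind of pull occurs at most $TP(A)$ times in expectation.

Split the worse slot's pulls into excursions, starting one initially and one at each pull from $A$. An excursion ends when its window next lies in $A$. Disjoint blocks of $W$ unread entries show that each excursion has conditional mean length at most $W/Q(A)$. Hence
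$$\mathbb EN\le\frac{W(1+TP(A))}{Q(A)}\le2WH.$$
Since $H\ge1$, we get $R(T)\le3\Delta WH$. □

### A.4 Proof of Theorem 2

For a window $x$ with mean $\bar x$, let $S(x)=\sqrt W(\mu-\bar x)/\sigma$. It has law $\mathcal N(0,1)$ under $P$ and $\mathcal N(d,1)$ under $Q$, and $dQ/dP=e^{dS-d^2/2}$. Write $\phi,\Phi$ for the standard normal density and distribution function.

**(i)** The claim is trivial if $v=0$. Otherwise put $z=d+v=\sqrt{2\ln T}$. For every $A$,
$$Q(A)\le Q(S>z)+e^{dz-d^2/2}P(A)\le e^{-v^2/2}\big(1+TP(A)\big).$$

**(ii)** Let $M$ be the maximum of $S$ over the windows at counts $0,\dots,T-1$ of a slot with law $p$. By a union bound, $M$ has density at most $T\phi$.

Once slot $i$ has a window with $S>M$, it is never pulled again. Given $M$, its disjoint windows at counts $0,W,2W,\dots$ have this property independently, each with probability $\Phi(d-M)$. Therefore
$$\frac{W+\mathbb E\,n_i(T)}{W}\le\mathbb E\frac1{\Phi(d-M)}\le\frac1{\Phi(-v)}+T\int_v^\infty\frac{\phi(d+u)}{\Phi(-u)}\,\mathrm du.$$

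Use the Mills bound $\Phi(-u)\ge\phi(u)/(1+u)$ for $u\ge0$, and $T\le e^{(d+v)^2/2}$. The right side is at most
$$e^{v^2/2}\Big(\sqrt{2\pi}\,(1+v)+\int_v^\infty(1+u)e^{-d(u-v)}\,\mathrm du\Big).$$
The integral equals $(1+v)/d+1/d^2$, which proves (ii).

If $W/W^*\to w$, then $v^2/2=((1-\sqrt w)_+^2+o(1))\ln T$. All other factors in (ii) and Theorem 1 are $T^{o(1)}$. At $W=\lceil W^*\rceil$ we have $v=0$ and $d\ge1$, so the bound in (ii) is at most $12W$. □

### A.5 Proof of Theorem 3

The cold start forces $W=T^{o(1)}$. Let $r=T^{o(1)}$ be a positive integer bounding $\mathbb E_1N$ and $\mathbb E_2N$. Let $y$ collect the windows of slots $2,\dots,K$, and let $g(x,y)$ be the probability of not pulling slot 1. Define
$$m=\Big\lfloor\frac1W\Big(\frac{T-2r}{2r+1}-1\Big)\Big\rfloor,\qquad\delta=\frac{\ln(4T)}m=T^{-1+o(1)},\qquad B=\{y:Pg(\cdot,y)\le\delta\}.$$

**Environment 1.** With probability at least $1/2$ we have $N\le2r$. Slot 1 is then pulled in at least $mW+1$ consecutive rounds.

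A run starting at $t$ with $y\notin B$ survives rounds $t+W,\dots,t+mW$ with conditional probability at most $(1-\delta)^m\le1/(4T)$. Take a union bound over $t$. With probability at least $1/4$, one of the $(2r+1)^{K-1}$ window tuples with counts at most $2r$ lies in $B$. Hence $Q^{\otimes(K-1)}(B)\ge T^{-o(1)}$.

**Environment 2.** Cauchy–Schwarz gives
$$(P\otimes Q^{\otimes(K-2)})(B)\ge\chi^{-W}T^{-o(1)},\qquad Qg(\cdot,y)\le\eta:=(\chi^W\delta)^{1/2}\quad(y\in B).$$
The first quantity is the probability that the initial tuple lies in $B$. On that event, a union bound shows that slot 1 is pulled in all of the first $\lfloor1/(2\eta)\rfloor\le T$ rounds with probability at least $1/2$.

Suppose $\chi^W\le T^{1/3-\epsilon}$ along a subsequence, for some $\epsilon>0$. Then $\mathbb E_2N\ge T^{3\epsilon/2-o(1)}$ along it, a contradiction. □

### A.6 Proof of Theorem 4

**Lemma 3.** *For the instances of Theorem 4, there is a learner with $K+4$ states, time-dependent transitions, and a fixed sequence of $O_{K,\Delta}(L^{c'(\Delta)})$ slot queries that names the best slot with probability at least $1-1/T$.*

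*Proof.* Put
$$\delta=\frac{\Delta}{2KT},\qquad r=\lceil\log_2(1/\delta)\rceil,\qquad\lambda=\ln(r/\delta),\qquad k=\Big\lceil\frac2\Delta\ln(4\lambda)\Big\rceil.$$

To test a slot against a threshold $\theta\in[\Delta/2,1]$, run $r$ groups of $\lceil\lambda\theta^{-k}\rceil$ trials, with $k$ samples per trial. A trial succeeds if all its samples are 1. A group succeeds if some trial does. The test accepts if all groups succeed.

If the slot's mean is at least $\theta$, the test rejects with probability at most $re^{-\lambda}=\delta$. If the mean is at most $\theta-\Delta/2$, a group succeeds with probability at most $2\lambda(1-\Delta/2)^k\le1/2$. The test then accepts with probability at most $\delta$.

Scan the multiples of $\Delta/2$ in $(0,1]$ downwards, testing every slot at each threshold. Output the first accepted slot, or slot 1 if there is none. Let $\theta^*$ be the largest threshold not exceeding the best mean. Every other mean is below $\theta^*-\Delta/2$. A union bound over at most $2K/\Delta$ tests shows that the output is correct with probability at least $1-1/T$. Since $\theta^{-k}\le(2/\Delta)^k$, the number of queries is as claimed.

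Four states implement a test: trial alive, trial failed, group succeeded, and test rejected. The time index marks the ends of trials, groups, and tests. A further $K$ absorbing states hold the output. □

**Relaying the state.** Insert ignored queries so that consecutive queries use different slots. Append two more ignored queries, to slots in $\{1,2,3\}$, preserving this property. Call the resulting sequence $i_1,\dots,i_n$. Encode states by $m=W-1$ bits, and write the transitions as $z_u=F_u(z_{u-1},\xi_u)$, where $\xi_u$ is the $u$-th sample.

Run $n$ phases, each of length $\Lambda=1+m\lceil\varepsilon^{-m}\ln(nT)\rceil$. In phase 1, the *target* is $z_0$. In phase $u>1$, it is $F_{u-1}$ applied to the code and sample of slot $i_{u-1}$. Phase $u$ proceeds as follows.

1. In its first round, pull $i_u$.
2. In each later round, pull $i_u$ if its code differs from the target. Otherwise pull a fixed slot other than $i_u$ and $i_{u-1}$.

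Slot $i_{u-1}$ is never pulled in the phase, so the target stays constant. Each action depends only on the windows and the clock.

First suppose that every phase is allowed to run until its match occurs. Whether a pull completes the match depends only on the $m$ bits *preceding* that pull's reward. The reward itself is therefore a fresh sample of slot $i_u$. By induction, slot $i_u$ ends phase $u$ with window $(z_{u-1},\xi_u)$, and the learner is simulated exactly.

Each disjoint block of $m$ fresh bits spells the target with probability at least $\varepsilon^m$. A match thus takes more than $\Lambda$ pulls with probability at most $1/(nT)$. The actual run agrees with the idealized one with probability at least $1-1/T$.

**Committing.** After the two appended phases, two of slots $1,2,3$ carry the output code. From then on, read the majority code $z$ of these three slots, and let $i$ be the slot it names. If a slot in $\{1,2,3\}\setminus\{i\}$ has a different code, pull that slot. Otherwise pull $i$. Act arbitrarily if there is no valid majority.

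Each such pull leaves two copies of $z$ untouched, so the majority never changes. At most one slot needs repair, and this takes at most $1+m\varepsilon^{-m}$ pulls in expectation. After that, only slot $i$ is pulled.

The simulation or the learner fails with probability at most $2/T$. All gaps are at most 1, so
$$R(T)\le KW+n\Lambda+(1+m\varepsilon^{-m})+2.$$
This also holds if the horizon ends during the phases, and it proves the theorem. □

**Remark 1** (The previous action can replace the third slot)**.** Let $K=2$, and let the scheduler also see its previous action. Omit the two appended queries. After the first round of phase $u$, pull $i_u$ only if it was pulled in the previous round and its code differs from the target. Otherwise pull the other slot. The previous action records that the match has occurred, so the old window may be overwritten. After the last phase, compute the output from the last written window, pull that slot, and repeat the previous action from then on. The same analysis gives polylogarithmic regret with $W=4$. Theorem 1 therefore does not extend to schedulers with this one extra bit.
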